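# A GAUSSIAN AVERAGE AND A MATRIX PRODUCT GIVE THE RECOVERY BOUNDS FOR LORA AND ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The weights of a Low-Rank Adaptation (LoRA) update or a Multi-Head Attention (MHA) layer are determined only up to symmetry. Anonymous (2026) proved that recovering them from a population distribution, continuously and with small error, takes many candidate rules. For even dimension $d$ and even rank $r<d$, at least $r(d-r)/4+r/2$ rules are needed for LoRA, and at least $hr(d-r)/2+(h+1)(r/2-1)+1$ for $h$ heads. We give a short proof of both bounds under the same hypotheses. The original argument computes the cohomology ring of the real Grassmannian and reduces a Cartan–Weil model equivariantly. We replace the first computation by the positivity of the mean of an even power of a Pfaffian. We replace the second by one application of the Leray–Hirsch theorem to the map that multiplies a rotation by a projection. The method also handles odd $d$ and $r$, and improves the LoRA bound by two.

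## 1 INTRODUCTION

A LoRA update is a product $BA$ of a $d\times r$ matrix and an $r\times d$ matrix (Hu et al., 2022). Only the product affects the model. An attention head depends on two such products, and a layer does not depend on the order of its heads (Vaswani et al., 2017). After the nonzero singular values are normalized to one, the targets of parameter recovery form the compact spaces

$$X_r=\{UV^\top: U,V\in\mathbb R^{d\times r},\ U^\top U=V^\top V=I_r\},\qquad X_{\mathrm{MHA}}=(X_r\times X_r)^h/S_h .$$

Anonymous (2026) posed the following problem for each such space $X$. A target $w$ is observed through a probability distribution $G(w)$. Each of $L$ continuous rules turns this distribution into a point of $X$, and for every $w$ one of these points must be close to $w$. How large must $L$ be?

**Where the difficulty lies.** The targets on which one rule succeeds form an open set that contracts inside $X$. As a result, $L$ exceeds the length of every nonzero product of positive-degree cohomology classes. Put

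$$c=\frac{r(d-r)}4,\qquad s=\frac r2-1 .$$

Both bounds follow quickly once we have a class $\alpha$ of degree four and classes $u_1,\dots,u_s$ of odd degree on $X_r$ with

$$\alpha^c\,u_1\cdots u_s\neq0,\qquad \alpha^{c+1}=0. \tag{1}$$

Most of the original proof is spent establishing (1), and this is the part we replace.

### 1.1 Main results and contributions

We reprove Theorems 5.7 and 6.8 of Anonymous (2026), which appear here as Theorems 5.4 and 6.3. They state that $L\ge c+s+1$ for LoRA and $L\ge 2hc+(h+1)s+1$ for MHA. No result of that paper is assumed.

**The even class.** The original proof applies Borel's equal-rank theorem to the oriented Grassmannian and extracts an invariant subring. It then matches this ring with that of a complex Grassmannian and uses a Kähler class. We write down one closed 4-form and check, at a single arbitrary point, that its $c$th power is nonzero (Lemma 4.1).

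**The odd classes.** The original proof builds the Cartan–Weil model of a double cover of $X_r$. It changes generators several times, cancels acyclic factors, and follows the deck transformation through each step in order to descend. We use the map $(g,P)\mapsto gP$, where $g$ is a rotation and $P$ is a projection. In dimension $d+1$ its fiber is an odd rotation group, so Leray–Hirsch applies. The $u_j$ are coefficients in the resulting expansion, and (1) can be read off on a product space (Proposition 5.3).

The proof therefore needs no differential graded models, classifying spaces, characteristic-class identities or orientation covers.

## 2 Brief Related Work and Comparisons

**Recovery bounds.** The problem, the two bounds and the strategy of proving (1) are due to Anonymous (2026), whose proof is the only earlier one we know. We keep two short steps from it and prove them again for completeness: the passage from recovery rules to open covers (Lemma 3.3) and the symmetrization over heads (Theorem 6.2). Symmetrized classes of this kind already appear in Macdonald (1962). Counting continuous rules by cup products goes back to Schwarz (1966), Smale (1987) and Farber (2003). Saravanan & Salla (2026) use sectional category to count charts for canonicalizing network weights.

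**Matrices of fixed rank.** Lőrincz & Raicu (2021, Theorem 3.2) show that the cohomology of the complex matrices of a given rank is that of a Grassmannian tensored with an exterior algebra. This is the complex counterpart of (1), and their proof also follows Cartan's method. Viewing partial isometries as a homogeneous space is standard; see, for example, Andruchow (2021).

**The Pontryagin form.** Up to scale, our 4-form is the first Pontryagin form, studied as a calibration by Gluck et al. (1995). That its top power is nonzero is a known consequence of the cohomology ring (Borel, 1953; He, 2017). Our direct proof linearizes a sum of squares by a Gaussian average, which is the Hubbard–Stratonovich device (Hubbard, 1959). The quaternionic 4-form of Kraines (1966), and the averaging of Kähler forms used with it by Berger (1972), are close geometric precedents.

## 3 Learning and Topological Preliminaries

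Let $(X,d_X)$ be a compact metric space. Let $\mathcal P(\mathcal Z)$ be the space of Borel probability measures on a metric space $\mathcal Z$, with the weak topology. Fix any continuous map $G:X\to\mathcal P(\mathcal Z)$. The next two definitions are those of Anonymous (2026).

**Definition 3.1.** Continuous maps $A_1,\dots,A_L:\mathcal P(\mathcal Z)\to X$ achieve *$L$-list $\epsilon$-accurate stable proper recovery* if the open sets

$$D_k=\{w\in X: d_X(A_k(G(w)),w)<\epsilon\},\qquad 1\le k\le L,$$

cover $X$. We abbreviate this to *$(L,\epsilon)$-recovery*.

**Definition 3.2.** We call $\rho>0$ a *uniform homotopy radius* of $X$ if two continuous maps from a common space into $X$ are homotopic whenever their distance is less than $\rho$ at every point.

Both of our spaces have such a radius (Remark A.4). The theorems hold for every such radius and every metric inducing the usual topology.

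An open subset of $X$ is *categorical* if its inclusion is null-homotopic, and $\operatorname{cat}(X)$ is the smallest size of a cover by such sets. The *cup-length* $\operatorname{cup}(X)$ is the greatest length of a nonzero product of positive-degree classes. Cohomology has real coefficients throughout. For our spaces $H^*(X;\mathbb R)=H^*(X;\mathbb Q)\otimes\mathbb R$, so the real and rational cup-lengths agree.

**Lemma 3.3.** *If $(L,\epsilon)$-recovery is possible for some $\epsilon$ below a uniform homotopy radius, then $L\ge\operatorname{cat}(X)\ge\operatorname{cup}(X)+1$.*

Appendix A states the classical results we use, and Appendix B contains the whole proof of the two bounds. Unless stated otherwise, $d$ and $r$ are even, $0<r<d$, and $c$ and $s$ are as in Section 1.

## 4 Cup-length of the Grassmannian by averaging

We identify $\mathrm{Gr}(r,d)$ with the set of orthogonal projections $P$ of rank $r$ on $\mathbb R^d$. It is a closed manifold of dimension $r(d-r)=4c$. The entries of $P$ are smooth functions on it, so $\mathrm dP$ is a matrix of 1-forms. Define

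$$\beta=-\tfrac12\operatorname{tr}\big(P\,(\mathrm dP)^4\big).$$

**Lemma 4.1.** *The 4-form $\beta$ is closed, and $[\beta]^c\ne0$ in $H^{4c}(\mathrm{Gr}(r,d))$.*

The proof shows that at each point $\beta^c$ is a nonzero top-degree form multiplied by $\mathbb E[\operatorname{Pf}(M)^{d-r}]$, where $M$ is a Gaussian skew-symmetric matrix. This mean is positive because the exponent is even.

## 5 The LoRA Parameter Space and Lower Bounds

We will need the parameter space in dimension $d+1$ as well as in dimension $d$.

**Definition 5.1.** For $N>r$, let $X_r(N)$ be the set of matrices $UV^\top$, where $U,V\in\mathbb R^{N\times r}$ have orthonormal columns. The *LoRA core* is $X_r=X_r(d)$.

This agrees with the quotient $(V_r(\mathbb R^d)\times V_r(\mathbb R^d))/O(r)$ of pairs of frames used by Anonymous (2026). Indeed, the column space of $W=UV^\top$ determines $U$ up to $O(r)$, and then $V=W^\top U$. So $[U,V]\mapsto UV^\top$ is a continuous bijection from a compact space to a Hausdorff space, hence a homeomorphism.

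For $a\le N$, we regard $SO(a)\subseteq SO(N)$ as acting on the first $a$ coordinates.

**Lemma 5.2.** *For every $N>r$, the map*

$$\mu:SO(N)\times\mathrm{Gr}(r,N)\to X_r(N),\qquad \mu(g,P)=gP,$$

*is a fiber bundle over a closed connected manifold. Its fiber over the projection $P_0$ onto the last $r$ coordinates is $SO(N-r)\times\{P_0\}$.*

Let $\alpha\in H^4(X_r)$ be the pullback of $[\beta]$ along the map $X_r\to\mathrm{Gr}(r,d)$, $W\mapsto W^\top W$.

**Proposition 5.3.** *We have $\alpha^{c+1}=0$, and there are classes $u_1,\dots,u_s\in H^*(X_r)$ of odd degree with $\alpha^cu_1\cdots u_s\ne0$.*

This gives the first recovery bound.

**Theorem 5.4** (LoRA recovery bound)**.** *If $(L,\epsilon)$-recovery on $X_r$ is possible for some $\epsilon$ below a uniform homotopy radius, then*

$$L\ge\frac{r(d-r)}4+\frac r2 .$$

## 6 The MHA Parameter Space and Lower Bounds

When keys and values both have dimension $r$, the query-key and value-output products of a head each contribute one copy of $X_r$.

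**Definition 6.1.** For $h\ge1$, let $Y=(X_r\times X_r)^h$. The *MHA quotient* is $X_{\mathrm{MHA}}=Y/S_h$, where $S_h$ permutes the $h$ pairs.

Taking the product in Proposition 5.3 on all $2h$ copies of $X_r$ gives a nonzero class on $Y$. We factor this class into permutation-invariant classes, each of which comes from the quotient.

**Theorem 6.2.** *We have $\operatorname{cup}(X_{\mathrm{MHA}})\ge2hc+(h+1)s$.*

**Theorem 6.3** (MHA recovery bound)**.** *If $(L,\epsilon)$-recovery on $X_{\mathrm{MHA}}$ is possible for some $\epsilon$ below a uniform homotopy radius, then*

$$L\ge\frac{hr(d-r)}2+(h+1)\Big(\frac r2-1\Big)+1 .$$

## 7 Conclusion

Both recovery bounds rest on one nonzero product, and this product can be detected without computing the cohomology ring of $X_r$ or of the Grassmannian. The method has two further consequences. They are proved in Appendix C and are not used above.

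The first covers the odd cases, which Anonymous (2026) left open.

**Proposition 7.1.** *Let $0<r<d$ be arbitrary integers, and put*

$$c=\Big\lfloor\frac r2\Big\rfloor\Big\lfloor\frac{d-r}2\Big\rfloor,\qquad s=\Big\lfloor\frac{d-1}2\Big\rfloor-\Big\lfloor\frac{d-r}2\Big\rfloor .$$

*For $\epsilon$ below a uniform homotopy radius, $(L,\epsilon)$-recovery requires $L\ge c+s+1$ on $X_r$ and $L\ge2hc+(h+1)s+1$ on $X_{\mathrm{MHA}}$.*

The second strengthens Theorem 5.4.

**Proposition 7.2.** *Under the hypotheses of Theorem 5.4, $L\ge r(d-r)/4+r/2+2$.*

We do not determine the exact category of either space.

### AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It has not been refereed or formally verified.

# A Extended preliminaries

Besides the theorems of de Rham, Stokes and Künneth, we use three textbook results on cohomology. The third is needed only for MHA.

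**Theorem A.1** (Leray–Hirsch; Hatcher, 2002, Theorem 4D.1)**.** *Let $E\to B$ be a fiber bundle of closed manifolds with $B$ connected. If a family of homogeneous classes on $E$ restricts to a basis of the cohomology of one fiber, then it is a basis of $H^*(E)$ as a module over $H^*(B)$.*

**Theorem A.2** (Odd rotation groups; Borel, 1953; see also Hatcher, 2002, §3.D)**.** *There are classes $x_j\in H^{4j-1}(SO(N))$, for $1\le j\le(N-1)/2$, such that whenever $2\ell+1\le N$, the ring $H^*(SO(2\ell+1))$ is the exterior algebra on the restrictions of $x_1,\dots,x_\ell$.*

We recall why the generators are compatible with restriction. The quotient $SO(2\ell+1)/SO(2\ell-1)$ is the unit tangent bundle of $S^{2\ell}$, which has the real cohomology of $S^{4\ell-1}$. The generators on the fiber $SO(2\ell-1)$ have degree at most $4\ell-5$, so they extend to $SO(2\ell+1)$ for degree reasons. Theorem A.1 then adjoins $x_\ell$. For even $N$, restrict from $SO(N+1)$.

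**Theorem A.3** (Transfer; Bredon, 1972, Chapter III, Theorem 2.4, with the triangulation of Illman, 1978)**.** *If a finite group $\Gamma$ acts smoothly on a closed manifold $Y$, then pullback is a ring isomorphism from $H^*(Y/\Gamma)$ onto the invariant subring $H^*(Y)^\Gamma$.*

**Remark A.4.** By the same triangulation, $X_r$ and $X_{\mathrm{MHA}}$ are finite complexes. Each is therefore a retract of an open subset of a Euclidean space (Hatcher, 2002, Corollary A.10). By compactness, there is $\rho>0$ such that the segment between any two points at distance less than $\rho$ stays in this open set. Retracting these segments shows that $\rho$ is a uniform homotopy radius.

# B Proofs

Each statement is repeated before its proof.

**Lemma 3.3.** *If $(L,\epsilon)$-recovery is possible for some $\epsilon$ below a uniform homotopy radius, then $L\ge\operatorname{cat}(X)\ge\operatorname{cup}(X)+1$.*

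*Proof.* The inclusion $D_k\hookrightarrow X$ is pointwise within $\epsilon$ of $A_k\circ G|_{D_k}$, so the two maps are homotopic. The latter factors through $\mathcal P(\mathcal Z)$, which contracts to any measure $\nu_0$ by $(\nu,t)\mapsto(1-t)\nu+t\nu_0$. Hence each $D_k$ is categorical, and $L\ge\operatorname{cat}(X)$.

The second inequality comes from a standard observation.

> $(*)$ If open sets $O_1,\dots,O_q$ cover a space $E$, and $z_k\in H^*(E)$ vanishes on $O_k$ for each $k$, then $z_1\cdots z_q=0$.

Indeed, $z_k$ lifts to $H^*(E,O_k)$, so the product lifts to $H^*(E,\bigcup_kO_k)=0$. A class of positive degree vanishes on every categorical set. So every product of $\operatorname{cat}(X)$ such classes is zero. □

**Lemma 4.1.** *The 4-form $\beta$ is closed, and $[\beta]^c\ne0$ in $H^{4c}(\mathrm{Gr}(r,d))$.*

*Proof.* **Step 1: The form at a point.** Fix a point of $\mathrm{Gr}(r,d)$. A constant orthogonal change of basis does not affect traces, so we may take the point to be $\operatorname{diag}(I_r,0)$. Differentiating $P^2=P=P^\top$ there gives

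$$\mathrm dP=\begin{pmatrix}0&\theta\\ \theta^\top&0\end{pmatrix},$$

where the $r(d-r)$ entries $\theta_{ia}$ form a basis of the cotangent space. Odd powers of this matrix have zero diagonal blocks, so $\mathrm d\beta=-\frac12\operatorname{tr}\big((\mathrm dP)^5\big)=0$.

The upper left block of $(\mathrm dP)^2$ has entries $\Omega_{ij}=\sum_a\theta_{ia}\wedge\theta_{ja}=-\Omega_{ji}$. Therefore

$$\beta=-\tfrac12\sum_{i,j}\Omega_{ij}\wedge\Omega_{ji}=\sum_{i<j}\Omega_{ij}^2 .$$

**Step 2: Averaging.** For a real skew-symmetric $r\times r$ matrix $M$, put

$$\omega_M=\sum_{i<j}M_{ij}\Omega_{ij}=\sum_{a=1}^{d-r}\sum_{i<j}M_{ij}\,\theta_{ia}\wedge\theta_{ja}.$$

The matrix of this 2-form is block diagonal, with $d-r$ blocks equal to $M$. By the definition of the Pfaffian,

$$\omega_M^{2c}=(2c)!\,\operatorname{Pf}(M)^{d-r}\,\mathrm{vol},\qquad \mathrm{vol}=\bigwedge_{a=1}^{d-r}(\theta_{1a}\wedge\dots\wedge\theta_{ra})\ne0 .$$

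Now let the entries $M_{ij}$ with $i<j$ be independent standard Gaussians. For real numbers $t_{ij}$, the sum $\sum_{i<j}M_{ij}t_{ij}$ is a centered Gaussian of variance $\sum_{i<j}t_{ij}^2$, so

$$\mathbb E\Big[\Big(\sum_{i<j}M_{ij}t_{ij}\Big)^{2c}\Big]=(2c-1)!!\,\Big(\sum_{i<j}t_{ij}^2\Big)^c .$$

This is an identity of polynomials in the $t_{ij}$. Since 2-forms commute, we may substitute $t_{ij}=\Omega_{ij}$, which gives

$$(2c-1)!!\,\beta^c=\mathbb E\big[\omega_M^{2c}\big]=(2c)!\;\mathbb E\big[\operatorname{Pf}(M)^{d-r}\big]\,\mathrm{vol}.$$

The Pfaffian is a nonzero polynomial because $r$ is even. The exponent $d-r$ is even, so the last expectation is positive.

Thus the top-degree form $\beta^c$ vanishes nowhere. It orients the closed manifold $\mathrm{Gr}(r,d)$ and has positive integral in that orientation. By Stokes' theorem it is not exact. □

**Lemma 5.2.** *For every $N>r$, the map $\mu:SO(N)\times\mathrm{Gr}(r,N)\to X_r(N)$, $\mu(g,P)=gP$, is a fiber bundle over a closed connected manifold. Its fiber over $P_0$ is $SO(N-r)\times\{P_0\}$.*

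*Proof.* Let $K=SO(N)\times SO(N)$ act on the source and target by

$$(a,b)\cdot(g,P)=(agb^{-1},\,bPb^{-1}),\qquad (a,b)\cdot W=aWb^{-1}.$$

Both actions are transitive, because $SO(N)$ is transitive on orthonormal $r$-frames when $r<N$. The map $\mu$ is equivariant. It is therefore a projection $K/K_1\to K/K_2$ for closed subgroups $K_1\subseteq K_2$ of a compact connected Lie group, and every such projection is a fiber bundle (Steenrod, 1951, §7).

If $gP=P_0$, then $P=(gP)^\top(gP)=P_0$. The remaining condition $gP_0=P_0$ says that $g$ fixes the last $r$ basis vectors, that is, $g\in SO(N-r)$. □

**Proposition 5.3.** *We have $\alpha^{c+1}=0$, and there are classes $u_1,\dots,u_s\in H^*(X_r)$ of odd degree with $\alpha^cu_1\cdots u_s\ne0$.*

*Proof.* The first claim holds because $\dim\mathrm{Gr}(r,d)=4c$. For the second, put $m=(d-r)/2$, so that

$$d+1-r=2m+1,\qquad d-1=2(m+s)+1 .$$

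**Step 1: Constructing the classes in dimension $d+1$.** Take $N=d+1$ in Lemma 5.2, and regard the $x_j$ of Theorem A.2 as classes on $SO(d+1)\times\mathrm{Gr}(r,d+1)$. The fiber of $\mu$ is $SO(2m+1)$, and the square-free monomials in $x_1,\dots,x_m$ restrict to a basis of its cohomology. By Theorem A.1, these monomials form a basis over $H^*(X_r(d+1))$.

For $1\le j\le s$, expand $x_{m+j}$ in this basis, and let $v_j\in H^{4(m+j)-1}(X_r(d+1))$ be the coefficient of the monomial $1$. Then

$$\mu^*v_j\equiv x_{m+j}\quad\text{modulo the ideal }(x_1,\dots,x_m).$$

Classes of odd degree square to zero, so $x_1\cdots x_m$ annihilates this ideal. Hence

$$x_1\cdots x_m\;\mu^*(v_1\cdots v_s)=x_1\cdots x_{m+s}. \tag{2}$$

**Step 2: Restricting to dimension $d$.** Adding a zero last row and column embeds $X_r$ in $X_r(d+1)$ and $\mathrm{Gr}(r,d)$ in $\mathrm{Gr}(r,d+1)$. Let $u_j$ be the restriction of $v_j$ to $X_r$. The map $\mu$ restricts to

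$$\mu_0:SO(d-1)\times\mathrm{Gr}(r,d)\to X_r .$$

Since $(gP)^\top(gP)=P$, we have $\mu_0^*\alpha=1\times[\beta]$. Restricting (2) and multiplying by $\mu_0^*\alpha^c$ gives

$$x_1\cdots x_m\;\mu_0^*(\alpha^cu_1\cdots u_s)=(x_1\cdots x_{m+s})\times[\beta]^c .$$

On the right, the first factor is nonzero on $SO(d-1)$ by Theorem A.2, and the second is nonzero by Lemma 4.1. Their cross product is nonzero by the Künneth theorem. Therefore $\alpha^cu_1\cdots u_s\ne0$. When $r=2$, the same argument applies with the products over $j$ empty. □

**Theorem 5.4** (LoRA recovery bound)**.** *If $(L,\epsilon)$-recovery on $X_r$ is possible for some $\epsilon$ below a uniform homotopy radius, then $L\ge r(d-r)/4+r/2$.*

*Proof.* Proposition 5.3 gives $\operatorname{cup}(X_r)\ge c+s$. By Lemma 3.3, $L\ge c+s+1=r(d-r)/4+r/2$. □

**Theorem 6.2.** *We have $\operatorname{cup}(X_{\mathrm{MHA}})\ge2hc+(h+1)s$.*

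*Proof.* We follow the symmetrization of Anonymous (2026). Let $\alpha_1,\dots,\alpha_{2h}\in H^4(Y)$ be the copies of $\alpha$ from the $2h$ factors $X_r$. Let $a_{ij}$ and $b_{ij}$ be the two copies of $u_j$ in head $i$.

Since $\alpha_l^{c+1}=0$ for each $l$, only one monomial survives in the multinomial expansion

$$\Big(\sum_{l=1}^{2h}\alpha_l\Big)^{2hc}=\frac{(2hc)!}{(c!)^{2h}}\prod_{l=1}^{2h}\alpha_l^c. \tag{3}$$

For each $1\le j\le s$ we also have

$$\Big(\sum_{i=1}^ha_{ij}\Big)\Big(\sum_{i=1}^hb_{ij}\Big)\Big(\sum_{i=1}^ha_{ij}b_{ij}\Big)^{h-1}=h!\prod_{i=1}^ha_{ij}b_{ij}. \tag{4}$$

To see this, note that a nonzero term cannot repeat an odd class. Its last $h-1$ factors must use distinct heads, and its first two factors must both use the remaining head. There are $h!$ such terms. They are all equal because the classes $a_{ij}b_{ij}$ have even degree.

Multiply (3) by the $s$ identities (4). The right side is a nonzero multiple of the cross product of $2h$ copies of $\alpha^cu_1\cdots u_s$. It is nonzero by Proposition 5.3 and the Künneth theorem. The left side is a product of $2hc+(h+1)s$ classes of positive degree, each invariant under $S_h$. By Theorem A.3, it is the pullback of a nonzero product of the same length on $X_{\mathrm{MHA}}$. □

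**Theorem 6.3** (MHA recovery bound)**.** *If $(L,\epsilon)$-recovery on $X_{\mathrm{MHA}}$ is possible for some $\epsilon$ below a uniform homotopy radius, then $L\ge hr(d-r)/2+(h+1)(r/2-1)+1$.*

*Proof.* Lemma 3.3 and Theorem 6.2 give $L\ge2hc+(h+1)s+1$. Substitute $c=r(d-r)/4$ and $s=r/2-1$. □

# C Proofs of the extensions

**Proposition 7.1.** *For arbitrary $0<r<d$, with $c$ and $s$ defined by the floor formulas of Section 7 and $\epsilon$ below a uniform homotopy radius, $(L,\epsilon)$-recovery requires $L\ge c+s+1$ on $X_r$ and $L\ge2hc+(h+1)s+1$ on $X_{\mathrm{MHA}}$.*

*Proof.* Put $k=\lfloor r/2\rfloor$ and $m=\lfloor(d-r)/2\rfloor$, so that $c=km$. Neither the closedness of $\beta$ nor Lemma 5.2 used parity. Let $c'\ge0$ be the largest integer with $[\beta]^{c'}\ne0$ on $\mathrm{Gr}(r,d)$. If $c>0$, the embedding

$$\mathrm{Gr}(2k,2k+2m)\to\mathrm{Gr}(r,d),\qquad P\mapsto\operatorname{diag}(P,I_{r-2k},0_{d-r-2m}),$$

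pulls $\beta$ back to the corresponding form on the smaller Grassmannian. So $c'\ge c$ by Lemma 4.1.

In the proof of Proposition 5.3, replace $c$ by $c'$, replace $d+1$ by $N=r+2m+1\in\{d,d+1\}$, and replace $SO(d-1)$ by $SO(2(m+s)+1)\subseteq SO(d)$. The fiber is still $SO(2m+1)$, and no padding is needed when $N=d$. The proof gives (1) with exponent $c'$. The proofs of Theorems 5.4, 6.2 and 6.3 use parity only through (1), so they give the stated bounds. □

**Proposition 7.2.** *Under the hypotheses of Theorem 5.4, $L\ge r(d-r)/4+r/2+2$.*

*Proof.* Write $d=2n$ and $d-r=2m$. Take $N=d$ in Lemma 5.2, so that the fiber is $F=SO(2m)\times\{P_0\}$.

**Step 1: Lifting the cover.** Each $D_k$ contracts to $P_0$ inside the connected manifold $X_r$. Lifting this homotopy deforms $\mu^{-1}(D_k)$ into $F$. A class on $SO(d)\times\mathrm{Gr}(r,d)$ that vanishes on $F$ therefore vanishes on every $\mu^{-1}(D_k)$. By $(*)$, it suffices to find $c+r/2+1$ such classes with nonzero product. We take $c$ copies of $[\beta]$. By the Künneth theorem, it remains to find $r/2+1$ classes on $SO(d)$ that vanish on $SO(2m)$ and have nonzero product.

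**Step 2: The classes on $SO(d)$.** For $1\le\ell\le n$, the last-column map $SO(2\ell)\to S^{2\ell-1}$ is a bundle with fiber $SO(2\ell-1)$. Let $y_\ell$ be the pullback of the top class of the sphere. Theorems A.1 and A.2 give

$$H^*(SO(2\ell))=\Lambda(x_1,\dots,x_{\ell-1},y_\ell).$$

The class $y_n$ vanishes on $SO(2m)$, since this subgroup fixes the last basis vector of $\mathbb R^d$.

Conjugation by $\operatorname{diag}(-1,1,\dots,1,-1)\in SO(d)$ is homotopic to the identity of $SO(d)$, so it fixes every $x_j$. It preserves $SO(2m)$ and acts there on the last column by a reflection of $S^{2m-1}$, so it negates $y_m$. The restriction of $x_j$ to $SO(2m)$ is therefore a polynomial $f_j$ in $x_1,\dots,x_{m-1}$ alone.

Thus the $n-m+1=r/2+1$ classes

$$x_m-f_m,\quad\dots,\quad x_{n-1}-f_{n-1},\quad y_n$$

vanish on $SO(2m)$. Their product is nonzero, because multiplying it by $x_1\cdots x_{m-1}$ gives $x_1\cdots x_{n-1}y_n\ne0$. □
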